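\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\mF{\mathcal{F}}
\def\mH{\mathcal{H}}
\def\mL{\mathcal{L}}
\def\mR{\mathcal{R}}
\def\mT{\mathcal{T}}
\def\mU{\mathcal{U}}
\def\mi{\mathrm{i}}
\def\vt{\vartheta}
\DeclareMathOperator{\dist}{dist}

\title{Separation conditions of optimal order for Ritz values\\ in the inexact operator Lanczos process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$ steps of the Lanczos process, without reorthogonalization, for a bounded self-adjoint operator that is applied with an error of at most $\eta$ per step. Following Paige, Deng, Liu, and Xu showed that a Ritz value with residual $\rho$ lies within $\frac52(\rho+\sqrt{k}\eta)$ of the spectrum if its gap $g$ to the other Ritz values is at least $\sqrt2k^{5/2}\eta$. We prove the same inequality for $g\ge Ck\eta$, where $C$ is a large absolute constant. If $g\ge C\rho$, the smaller gap $g\ge Ck^{2/3}\eta$ already gives the bound $2\rho+C\sqrt{k}\eta\max\{1,k\eta/g\}^{1/2}$. For the extreme Ritz values, the exponents $2/3$ and $1/2$ improve to $3/5$ and $1/4$. Examples with zero residual show that, in this error model and for large $k$, these thresholds and the terms in $\eta$ are optimal up to absolute constants.
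\end{abstract}

\section{Introduction}\label{sec:intro}
In a recent account of the stability of the Lanczos algorithm \cite[\S4]{chen}, Tyler Chen cautions,

\bigskip

\textit{However, a loss of orthogonality can make $\|\mathbf{x}\|$ small, in which case $\beta_k|\mathbf{e}_k^{T}\mathbf{y}|$ being small need not imply $\mathbf{x}/\|\mathbf{x}\|$ is nearly an eigenvector.}

\bigskip

Here $\mathbf{x}$ is a Ritz vector, and the other quantity is the residual on which stopping criteria are built. The difficulty arises in the method of Deng, Liu, and Xu \cite{dlx} for the pseudospectra of a closed operator $\mL$. They compute the norm of the resolvent $\mR(z)=(z-\mL)^{-1}$ by running the Lanczos process on $\mT(z)=\mR^*(z)\mR(z)$. Each application of $\mT(z)$ takes two ill-conditioned solves, whose errors dominate the computation.

Their error model makes sense for any bounded self-adjoint operator $\mT$ on a Hilbert space $\mH$. A \emph{run of $k$ steps with error $\eta>0$} consists of unit vectors $u_1,\dots,u_{k+1}$, a real symmetric tridiagonal $k\times k$ matrix $H$ with off-diagonal entries $\beta_2,\dots,\beta_k>0$, and a number $\beta_{k+1}\ge0$, such that
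\begin{equation}\label{run}
\mT\mU=\mU H+\beta_{k+1}u_{k+1}e_k^T+\mF,\qquad \|f_j\|\le\eta,\qquad \beta_{j+1}\Re\langle u_j,u_{j+1}\rangle=0
\end{equation}
for $1\le j\le k$, where $\mU=(u_1|\cdots|u_k)$ and $\mF=(f_1|\cdots|f_k)$. These are exactly the outputs of the Lanczos process in \cite{dlx} when $\mT u_j$ is replaced by $\mT u_j-f_j$. A Ritz value is an eigenvalue $\mu$ of $H$. With $y$ a corresponding real unit eigenvector, its \emph{residual}, \emph{gap}, and distance to the spectrum are
\[
\rho=\beta_{k+1}|y_k|,\qquad g=\dist(\mu,\sigma(H)\setminus\{\mu\}),\qquad d=\dist(\mu,\sigma(\mT)).
\]
The main theorem of \cite{dlx}, Theorem 4.6 there, extends Paige's analysis \cite[\S3]{pai80} to operators. It states that
\begin{equation}\label{old}
g\ge\sqrt2\,k^{5/2}\eta\quad\Longrightarrow\quad d<\tfrac52\big(\rho+\sqrt k\,\eta\big),
\end{equation}
with $\eta$ a multiple of $\|\mT(z)\|^{3/2}$ times the machine epsilon. This leaves several questions: (1) Must the gap exceed the error term $\sqrt k\eta$ by a factor $k^2$? (2) What holds for smaller gaps? (3) Is the largest Ritz value, the only one needed for pseudospectra, more reliable than the others?

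Backward error analysis offers another route. Greenbaum \cite{gre} interpreted an inexact run as an exact one for a larger matrix, and Paige \cite{pai10,pai19} developed an augmented model. More recently, Chen \cite{chen} realized the run exactly for a perturbed direct sum of copies of the original matrix, with a backward error $\alpha$ bounded by the local errors times a polynomial in $k$. Knyazev \cite{kny} minimized $\alpha$ for this construction. Such results give $d\le\rho+\alpha$ whatever the gap \cite[Lemma 5.1]{kny}. Our examples show, however, that no bound of this form can hold for all runs with $\alpha=o(k\eta)$. Any better bound has to use more information about the run.

This paper answers the three questions, up to absolute constants $C$ and $c$.
\begin{enumerate}
\item[(1)] The conclusion of \eqref{old} holds, with the same factor $5/2$ and for any residual, as soon as $g\ge Ck\eta$.
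\item[(2)] If $g\ge C\max\{\rho,k^{2/3}\eta\}$, then $d\le2\rho+C\sqrt k\eta\max\{1,k\eta/g\}^{1/2}$.
\item[(3)] If $\mu$ is the largest or smallest Ritz value and $g\ge C\max\{\rho,k^{3/5}\eta\}$, then $d\le2\rho+C\sqrt k\eta\max\{1,k\eta/g\}^{1/4}$.
\end{enumerate}
For large $k$, the bounds in (2) and (3) are attained up to constants by runs with $\rho=0$, so the order $k\eta$ in (1) cannot be lowered. The thresholds in (2) and (3) are sharp as well. A Ritz value with $\rho=0$ and $g\ge ck^{2/3}\eta$, or a largest one with $\rho=0$ and $g\ge ck^{3/5}\eta$, can have $d\ge ck\eta$. Our constants are large and have not been optimized. For instance, the hypothesis we obtain in (1) is weaker than that of \eqref{old} only for $k\ge767$.

From now on, $\mH$ is regarded as a real Hilbert space with inner product $\Re\langle\cdot,\cdot\rangle$, written simply $\langle\cdot,\cdot\rangle$. When $\mU$ acts on a complex vector, the result lies in the complexification of this space, whose inner product is linear in the second argument. The inequality $\|(\mT-\mu)u\|\ge d\|u\|$ holds there too. For $x\in\mathbb C^k$, the vectors $x_{\le l}$, $x_{<l}$, and $x_{>l}$ keep the indicated entries of $x$ and are zero elsewhere. We put
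\[
[x]_-=\max_{0\le l\le k}\|\mU x_{\le l}\|,\qquad [x]_+=\max_{0\le l\le k}\|\mU x_{>l}\|.
\]
A parameter $\nu$ lets us treat (2) and (3) together. The value $\nu=1$ is always allowed, and $\nu=2$ is allowed when $\mu$ is the largest or smallest Ritz value. We write
\[
a_\nu=\frac{\nu+1}{2\nu+1},\qquad\text{so that}\qquad a_1=\frac23,\quad a_2=\frac35 .
\]

Section~\ref{sec:vectors} introduces a family of vectors that replaces the Ritz vector. Section~\ref{sec:shift} relates this family to the gap through the three-term recurrence at a complex shift. The error bounds are proved in section~\ref{sec:error}, and their optimality in section~\ref{sec:examples}. Section~\ref{sec:ext} allows for inexact local orthogonality, and section~\ref{sec:closing} concludes.

\section{Regularized Ritz vectors}\label{sec:vectors}
The proof of \eqref{old} rests on a lower bound for $\|\mU y\|$. We shall instead apply $\mU$ to a filtered version of $y$. In sections~\ref{sec:vectors}--\ref{sec:error}, we fix a run with $k\ge2$ and a Ritz value $\mu$.

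\subsection{Loss of orthogonality}
Let $M$ be the upper triangular matrix with $M_{jj}=1$ and $M_{ij}=2\langle u_i,u_j\rangle$ for $i<j$. Since $M+M^T=2\mU^*\mU$,
\begin{equation}\label{accretive}
\Re(x^*Mx)=\Re(x^*M^Tx)=\|\mU x\|^2 .
\end{equation}
The identity in the first lemma is Paige's \cite{pai76,pai80}. We estimate its error term by partial sums.

\begin{lemma}\label{lem:comm}
We have $HM-MH=2\beta_{k+1}\mU^*u_{k+1}e_k^T+2\Delta$, where $\Delta$ is upper triangular and
\begin{equation}\label{Delta}
\Delta x=\sum_{j=1}^kx_j(\mU^*f_j)_{<j}-h(x),\qquad h_j(x)=\langle f_j,\mU x_{>j}\rangle .
\end{equation}
In particular, for all $w,x\in\mathbb C^k$,
\begin{equation}\label{bilinear}
|h_j(x)|\le\eta[x]_+,\qquad |w^T\Delta x|\le\eta\big(\|x\|_1[w]_-+\|w\|_1[x]_+\big).
\end{equation}
\end{lemma}
\begin{proof}
Define $\Delta$ by the asserted identity. As $M-I$ is strictly upper triangular and $H$ is tridiagonal, $\Delta$ is upper triangular. Its diagonal entries are
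\begin{equation}\label{diagonal}
\Delta_{jj}=\beta_j\langle u_{j-1},u_j\rangle-\beta_{j+1}\langle u_j,u_{j+1}\rangle,
\end{equation}
with the first term absent for $j=1$. They vanish by \eqref{run}. Substituting \eqref{run} in the symmetric matrix $\mU^*\mT\mU$ gives $\Delta-\Delta^T=\mU^*\mF-\mF^*\mU$. Hence $\Delta_{ij}=\langle u_i,f_j\rangle-\langle f_i,u_j\rangle$ for $i<j$, which is \eqref{Delta}. The Cauchy--Schwarz inequality gives \eqref{bilinear}.
\end{proof}

\subsection{The filter}
The only eigenvalue of $M$ is $1$, so $G_s=(M+sI)^{-1}$ exists for $\Re s\ge0$. If $x=G_sb$, then \eqref{accretive} and triangularity give
\begin{equation}\label{energy}
\|\mU x_{>l}\|^2+(\Re s)\|x_{>l}\|^2=\Re(x_{>l}^*b),\qquad 0\le l\le k.
\end{equation}
The same holds for $x=G_s^Tb$ with $x_{\le l}$ in place of $x_{>l}$. Since $t\|b\|-st^2\le\|b\|^2/(4s)$ for $s>0$, it follows that
\begin{equation}\label{Gbounds}
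\|G_s\|\le\frac1s,\qquad [G_sb]_+\le\frac{\|b\|}{2\sqrt s},\qquad [G_s^Tb]_-\le\frac{\|b\|}{2\sqrt s}\qquad(s>0).
\end{equation}
The matrix $I-2G_1$ is the contraction introduced by Paige in \cite{pai09}. We shall need the freedom to take $s$ much smaller than $1$. For $s>0$, define
\[
v=v(s)=sG_sy,\qquad \kappa=\kappa(s)=y^Tv .
\]

\begin{lemma}\label{lem:v}
For every $s>0$, we have $\|v\|\le1$, $\|y-v\|\le1$, $[v]_+\le\sqrt s/2$, $|v_k|\le s$, and
\begin{subequations}
\begin{align}
\|\mU v\|^2&=s(\kappa-\|v\|^2),\label{vnorm}\\
\|(H-\mu)v\|&\le\tfrac12\rho+2\sqrt{k/s}\,\eta,\label{vH}\\
\|(\mT-\mu)\mU v\|&\le\tfrac12\sqrt s\,\rho+\big(\|v\|+\tfrac12\big)\sqrt k\,\eta.\label{vT}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
The bounds on $\|v\|$ and $[v]_+$ follow from \eqref{Gbounds}, and \eqref{vnorm} is \eqref{energy} with $l=0$. Thus $\|v\|^2\le\kappa$ and $\|y-v\|^2\le1-\kappa\le1$.

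Now let $\Re s\ge0$ and $x=G_sy$. Then $x_k=y_k/(1+s)$, which gives the bound on $v_k$. By Lemma~\ref{lem:comm} and $(H-\mu)y=0$,
\begin{equation}\label{Hx}
(H-\mu)x=-2G_s\big(\beta_{k+1}x_k\,\mU^*u_{k+1}+\Delta x\big).
\end{equation}
For $s>0$, a unit vector $b$, and $w=G_s^Tb$, we obtain from \eqref{bilinear} and \eqref{Gbounds}
\[
|b^T(H-\mu)v|\le\frac{2s\rho}{1+s}\|\mU w\|+2|w^T\Delta v|
\le\frac{\sqrt s\,\rho}{1+s}+2\eta\Big(\frac{\sqrt k}{2\sqrt s}+\frac{\sqrt k}{s}\cdot\frac{\sqrt s}{2}\Big).
\]
This proves \eqref{vH}, because $\sqrt s/(1+s)\le1/2$.

Next, put $\Theta_jf=f-2\mU c$, where $c=G_s(\mU^*f)_{<j}$. The vector $c$ is supported on the indices below $j$, so \eqref{energy} gives $\|\mU c\|^2\le\Re\langle\mU c,f\rangle$. Hence $\|\Theta_jf\|\le\|f\|$. Combining \eqref{run}, \eqref{Hx}, and \eqref{Delta}, we find
\[
(\mT-\mu)\mU x=\beta_{k+1}x_k\Theta_{k+1}u_{k+1}+\sum_{j=1}^kx_j\Theta_jf_j+2\mU G_sh(x).
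\]
Therefore, whenever $\Re s\ge0$,
\begin{equation}\label{Tx}
\|(\mT-\mu)\mU x\|\le\frac{\rho}{|1+s|}+\eta\|x\|_1+2\|\mU G_sh(x)\|.
\end{equation}
For $s>0$, multiply by $s$ and use $2\|\mU G_sh(v)\|\le\|h(v)\|/\sqrt s\le\sqrt k\eta/2$ to get \eqref{vT}.
\end{proof}

To handle large residuals, we need an auxiliary bound that does not involve the gap. Its proof is an integral version of Chen's stacking construction \cite[\S5]{chen}.

\begin{lemma}\label{lem:free}
Every Ritz value satisfies $d\le\rho+4k\eta$.
\end{lemma}
\begin{proof}
Let $x=G_{\mi t}y$ for $t\in\mathbb R$, and let $\|\cdot\|_*$ be the $L^2$ norm with respect to $\mathrm dt/\pi$. Closing the contour in the half-plane $\Re s\ge0$ shows that $\int_{-R}^RG_{\mi t}\,\mathrm dt\to\pi I$ as $R\to\infty$. By \eqref{energy}, $\|\mU x_{>l}\|_*=\|y_{>l}\|$. Thus $\|\mU x\|_*=1$ and $\|h_j(x)\|_*\le\eta$. Also $\|x_j\|_*\le2$, since $x_ju_j=\mU x_{>j-1}-\mU x_{>j}$. Finally, \eqref{energy} gives $\|\mU G_{\mi t}e_j\|^2=\Re(1+\mi t)^{-1}\le1$, so that $\|\mU G_{\mi t}h(x)\|\le\|h(x)\|_1$. Taking $\|\cdot\|_*$ in \eqref{Tx} yields $d\le\rho+2k\eta+2k\eta$.
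\end{proof}

If $v(s)$ is close to $y/2$, Lemma~\ref{lem:v} bounds $d$ by about $\rho+2\sqrt{k/s}\,\eta$. Since $\kappa(s)\to1$ as $s\to\infty$, our task is to show that $\kappa(s)<1/2$ for a value of $s$ that is as large as possible.

\section{The recurrence at a complex shift}\label{sec:shift}
Fix $\tau\ge56k\eta$. Let $p\in\mathbb C^k$ be the vector with $p_1=1$ for which the first $k-1$ entries of $(H-\mu-\mi\tau)p$ vanish, and put $N_l=\|p_{\le l}\|^2$. We use the discrete Wronskian and Green's formula (see, e.g., \cite[Chapter 1]{tes}),
\[
W_l(x,w)=\beta_{l+1}(x_lw_{l+1}-x_{l+1}w_l)=x_{\le l}^THw-w_{\le l}^THx,\qquad 1\le l<k.
\]
Since $W_l(\bar p,p)=2\mi\tau N_l\ne0$, Cramer's rule gives, for every $x\in\mathbb C^k$,
\begin{equation}\label{cramer}
2\mi\tau N_l\,x_j=W_l(\bar p,x)\,p_j-W_l(p,x)\,\bar p_j,\qquad j\in\{l,l+1\}.
\end{equation}

\subsection{Persistence of orthogonality}
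In exact arithmetic $M=I$. The next lemma shows that $M^T$ still nearly fixes $p$, however much orthogonality has been lost.

\begin{lemma}\label{lem:drift}
Let $m=M^Tp$, $\Phi_0=1$, and $\Phi_l=p_{\le l}^*m/N_l$. Then, for $1\le l\le k$,
\[
\sum_{j=1}^l|\Phi_j-\Phi_{j-1}|\le\frac{14k\eta}{\tau}\le\frac14,\qquad
|m_l-\Phi_{l-1}p_l|\le\frac{7\sqrt k\eta}{\tau}|p_l|,\qquad
\|\mU p_{\le l}\|^2\le\frac54N_l .
\]
\end{lemma}
\begin{proof}
By \eqref{accretive} and triangularity, $\|\mU p_{\le l}\|^2=N_l\Re\Phi_l$, so the first assertion implies the third. For $l=1$, we have $m_1=p_1$ and $\Phi_1=1$. Suppose that the assertions hold up to some $l<k$.

By Lemma~\ref{lem:comm}, the first $k-1$ entries of $(H-\mu-\mi\tau)m$ are those of $-2\Delta^Tp$. Hence
\[
W_l(p,m)=-2p_{\le l}^T\Delta p_{\le l},\qquad W_l(\bar p,m)=2\mi\tau N_l\Phi_l-2p_{\le l}^T\Delta\bar p_{\le l}.
\]
The induction hypothesis gives $[p_{\le l}]_-\le\sqrt{5N_l/4}$ and $[p_{\le l}]_+=[\bar p_{\le l}]_+\le2\sqrt{5N_l/4}$. By \eqref{bilinear}, both $|p_{\le l}^T\Delta p_{\le l}|$ and $|p_{\le l}^T\Delta\bar p_{\le l}|$ are at most $\frac72\eta\|p_{\le l}\|_1\sqrt{N_l}$. Now \eqref{cramer} yields
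\[
|m_{l+1}-\Phi_lp_{l+1}|\le\frac{7\eta\|p_{\le l}\|_1}{\tau\sqrt{N_l}}\,|p_{l+1}|,
\]
which implies the second assertion for $l+1$. Since $\Phi_{l+1}-\Phi_l=\bar p_{l+1}(m_{l+1}-\Phi_lp_{l+1})/N_{l+1}$, it also gives
\[
|\Phi_{l+1}-\Phi_l|\le\frac{7\eta}{\tau}\|p_{\le l}\|_1\frac{N_{l+1}-N_l}{N_{l+1}\sqrt{N_l}}
\le\frac{14\eta}{\tau}\|p_{\le l}\|_1\big(N_l^{-1/2}-N_{l+1}^{-1/2}\big).
\]
The same estimate holds at all smaller indices. Adding these estimates and interchanging the sums, we get
\[
\sum_{j=1}^{l+1}|\Phi_j-\Phi_{j-1}|\le\frac{14\eta}{\tau}\sum_{j=1}^l\frac{|p_j|}{\sqrt{N_j}}\le\frac{14k\eta}{\tau}.\qedhere
\]
\end{proof}

As a consequence, $v(s)$ is nearly orthogonal to every truncation of $p$ when $s$ is small.

\begin{corollary}\label{cor:overlap}
Let $0<s\le1$ and $v=v(s)$. If $70\sqrt k\eta\le\tau\sqrt s$ and $\|(H-\mu)v\|\le\tau\sqrt s/2$, then
\[
|v_{\le l}^Tp|\le5\sqrt{sN_l},\qquad |W_l(v,p)|\le5\tau\sqrt{sN_l},\qquad 1\le l<k.
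\]
\end{corollary}
\begin{proof}
Since $Mv=s(y-v)$, we have
\[
v_{\le l}^Tm=p_{\le l}^TM(v-v_{>l})=s\,p_{\le l}^T(y-v)-2\langle\mU v_{>l},\mU p_{\le l}\rangle .
\]
By Lemmas~\ref{lem:v} and~\ref{lem:drift}, its modulus is at most $(s+\sqrt{5s/4})\sqrt{N_l}\le2.12\sqrt{sN_l}$. Replacing each $m_j$ by $\Phi_{j-1}p_j$ changes it by at most $0.1\sqrt{sN_l}$. With $\Sigma_l=v_{\le l}^Tp$, summation by parts therefore gives
\[
\Big|\Phi_{l-1}\Sigma_l-\sum_{j<l}(\Phi_j-\Phi_{j-1})\Sigma_j\Big|\le2.22\sqrt{sN_l}.
\]
Let $l$ maximize $|\Sigma_l|/\sqrt{N_l}$. As $N_j$ is nondecreasing, the left-hand side is then at least $(\frac34-\frac14)|\Sigma_l|$. Thus $|\Sigma_l|\le4.5\sqrt{sN_l}$ for all $l$. The second bound follows from $W_l(v,p)=\mi\tau\Sigma_l-p_{\le l}^T(H-\mu)v$.
\end{proof}

\subsection{An upper bound for the gap}
The next lemma concerns the matrix $H$ alone. From an approximate eigenvector with the property just established, it builds a second one, which forces the gap to be small.

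\begin{lemma}\label{lem:gap}
Let $v\in\mathbb R^k$ satisfy $\|v\|\le1$, $y^Tv\ge1/2$, and $\|(H-\mu)v\|\le10^{-4}g$. Suppose that $0<\theta\le1/400$, $v_k^2\le\theta$, and
\[
|v_{\le l}^Tp|\le\sqrt{\theta N_l},\qquad |W_l(v,p)|\le\tau\sqrt{\theta N_l},\qquad 1\le l<k.
\]
Then $g\le\tau(100\,\theta)^\nu$.
\end{lemma}
\begin{proof}
Put $r=(H-\mu)v$ and $c_l=W_l(\bar p,v)/(2\mi\tau N_l)$ for $l<k$. Then $|c_l|\le\frac12\sqrt{\theta/N_l}$, and \eqref{cramer} says that $v-2\Re(c_lp)$ vanishes at the indices $l$ and $l+1$. In particular, $v_l^2\le\theta|p_l|^2/N_l\le\theta$, and
\begin{equation}\label{hardy}
\sum_{j\le l}v_j^2\sqrt{N_j}\le\theta\sum_{j\le l}\frac{N_j-N_{j-1}}{\sqrt{N_j}}\le2\theta\sqrt{N_l},\qquad l<k.
\end{equation}
On a vector that vanishes at $l$ and $l+1$, truncation after the index $l$ commutes with $H$. Thus $x^{(l)}=(v-2\Re(c_lp))_{\le l}$ satisfies
\begin{equation}\label{cut}
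(H-\mu)x^{(l)}=r_{\le l}+2\tau\Im(c_lp_{\le l}).
\end{equation}
With $c_k=0$, this holds for $l=k$ as well. We average these vectors by setting
\[
x=\sum_{l=1}^kv_l^2x^{(l)},\qquad q=\sum_{l=1}^kv_l^2c_lp_{\le l},\qquad \phi_j=\sum_{l\ge j}v_l^2,\qquad D=\operatorname{diag}(\phi_j).
\]
Then $\|D\|\le1$ and
\begin{equation}\label{average}
x=Dv-2\Re q,\qquad (H-\mu)x=Dr+2\tau\Im q .
\end{equation}
By \eqref{hardy},
\[
\|q\|^2\le2\sum_{j\le l<k}v_j^2v_l^2|c_jc_l|N_j\le\frac\theta2\sum_{l<k}\frac{v_l^2}{\sqrt{N_l}}\sum_{j\le l}v_j^2\sqrt{N_j}\le\theta^2 .
\]

Next we show that $x$ is not nearly parallel to $y$. The intervals $[\phi_j-v_j^2,\phi_j]$ partition $[0,\|v\|^2]$ and have length at most $\theta$. By the triangle inequality in $L^2$, for any real $t$,
\[
\|Dv-tv\|\ge\Big(\int_0^{\|v\|^2}(\phi-t)^2\,\mathrm d\phi\Big)^{1/2}-\theta\ge\frac{\|v\|^3}{\sqrt{12}}-\theta\ge0.036-\theta .
\]
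Moreover, $\|v-(y^Tv)y\|\le\|r\|/g\le10^{-4}$, so the projection of $Dv$ on $y$ lies within $2\cdot10^{-4}$ of a multiple of $v$. Hence
\[
\dist(x,\mathbb Ry)\ge0.036-3\theta-2\cdot10^{-4}>1/36 .
\]
Now \eqref{average} gives $g/36\le10^{-4}g+2\tau\theta$, which proves the lemma for $\nu=1$.

If $\mu$ is extreme, then $H-\mu$ is semidefinite, and so $g/36^2\le|x^T(H-\mu)x|$. Write $\Sigma_l=v_{\le l}^Tp$. By \eqref{average} and summation by parts,
\[
x^T(H-\mu)x=x^TDr-4\tau(\Re q)^T\Im q+2\tau\sum_{l<k}v_l^2\,\Im\Big(\phi_lc_l\Sigma_l+c_l\sum_{j<l}v_j^2\Sigma_j\Big).
\]
The first two terms are bounded by $(1+2\theta)\|r\|$ and $2\tau\theta^2$. By \eqref{hardy}, $|c_l\sum_{j<l}v_j^2\Sigma_j|\le\theta^2$. Multiplying \eqref{cut} by $v^T$ gives $2\tau\Im(c_l\Sigma_l)=r^T(x^{(l)}-v_{\le l})$, whose modulus is at most $\sqrt\theta\|r\|$. Altogether,
\[
g/1296\le(1+2\theta+\sqrt\theta)\,10^{-4}g+4\tau\theta^2,
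\]
and therefore $g\le10^4\tau\theta^2$.
\end{proof}

\section{Error bounds and stopping criterion}\label{sec:error}

\subsection{Error bounds}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider a run \eqref{run} of $k\ge2$ steps with error $\eta$ for a bounded self-adjoint operator $\mT$. Let $\mu$ be a Ritz value with residual $\rho$ and gap $g$.
\begin{enumerate}
\item[(1)] If $g\ge3\cdot10^4\,k\eta$, then $\dist(\mu,\sigma(\mT))<\frac52(\rho+\sqrt k\,\eta)$.
\item[(2)] Let $\nu=1$, or let $\nu=2$ and $\mu$ be the largest or smallest Ritz value. If $g\ge10^7k^{a_\nu}\eta$ and $g\ge10^4\rho$, then
\[
\dist(\mu,\sigma(\mT))\le2\rho+300\sqrt k\,\eta\,\max\Big\{1,\frac{56k\eta}{g}\Big\}^{1/(2\nu)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Lemma~\ref{lem:free}, we may assume that $\rho<3k\eta$. Take $\tau=300k\eta\le g/100$ and $S=I-2G_1=(M-I)G_1$. By \eqref{accretive}, $\|(M-I)x\|\le\|(M+I)x\|$, so $\|S\|\le1$. We shall show that $Sy$ is small.

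Lemma~\ref{lem:drift} gives $|m_j-p_j|\le21k\eta|p_j|/\tau=0.07|p_j|$. Since $S^Tp=G_1^T(m-p)$ and $G_1^T$ is a lower triangular contraction,
\[
\|(S^Tp)_{\le n}\|\le0.07\|p_{\le n}\|,\qquad 1\le n\le k.
\]
Let $l\in\{0,\dots,k-1\}$ be the largest index with $\|y_{>l}\|\ge0.1$, and take $n=l+1$. The vector
\[
b=p_{\le l}-\frac{y^Tp_{\le l}}{\|y_{>l}\|^2}\,y_{>l}
\]
is orthogonal to $y$, and $\|b\|\le\|p_{\le l}\|/\|y_{>l}\|\le10\|p_{\le n}\|$. Hence $(H-\mu)x=\mi\tau b$ has a solution with $\|x\|\le0.1\|p_{\le n}\|$. The first $l$ entries of $(H-\mu)(p-x)$ vanish, so the three-term recurrence forces $(p-x)_{\le n}=cy_{\le n}$ for a scalar $c$. Necessarily $|c|\ge0.9\|p_{\le n}\|$. As $S^T$ is a lower triangular contraction,
\[
\|(S^Ty)_{\le n}\|\le\frac{0.07+0.1}{0.9}<0.19,\qquad |y^TSy|\le0.19+\|y_{>n}\|\le0.29 .
\]
Let $v=v(1)$, so that $Sy=y-2v$. By \eqref{vH}, the part of $Sy$ orthogonal to $y$ has norm at most $7k\eta/g<0.001$. Thus $\|Sy\|\le0.3$ and $\|v\|\le0.65$. By \eqref{vnorm}, $\|\mU v\|^2=(1-\|Sy\|^2)/4>0.47^2$. Finally, \eqref{vT} gives
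\[
d\le\frac{0.5\rho+1.15\sqrt k\eta}{0.47}<\frac52(\rho+\sqrt k\eta).
\]

(2) Take $\tau=\max\{g,56k\eta\}$ and $s_0=10^{-4}(g/\tau)^{1/\nu}$. The hypothesis implies $\tau/g\le k^{1-a_\nu}$. Since $\frac12+\frac{1-a_\nu}{2\nu}=a_\nu$,
\begin{equation}\label{noise}
\sqrt{k/s_0}\,\eta=100\sqrt k\,\eta\,(\tau/g)^{1/(2\nu)}\le100k^{a_\nu}\eta\le10^{-5}g .
\end{equation}
It follows from \eqref{vH} that
\begin{equation}\label{close}
\|(H-\mu)v(s)\|\le10^{-4}g,\qquad \|v(s)-\kappa(s)y\|\le10^{-4}\qquad(s\ge s_0).
\end{equation}
By \eqref{noise}, \eqref{close}, and $\tau\sqrt{s_0}\ge g/100$, Corollary~\ref{cor:overlap} applies at $s=s_0$. If $\kappa(s_0)\ge1/2$, then Lemma~\ref{lem:gap} applies to $v(s_0)$ with $\theta=25s_0$. It gives $g\le\tau(2500s_0)^\nu=4^{-\nu}g$, which is impossible.

Hence $\kappa(s_0)<1/2$. The function $\kappa$ is continuous and tends to $1$, so $\kappa(s)=1/2$ for some $s>s_0$. For this $s$, \eqref{close} gives $\|v\|^2\le\frac14+10^{-8}$, and \eqref{vnorm} gives $\|\mU v\|\ge0.49\sqrt s$. By \eqref{vT},
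\[
d\le\frac{0.5\sqrt s\,\rho+1.01\sqrt k\,\eta}{0.49\sqrt s}\le2\rho+3\sqrt{k/s_0}\,\eta .
\]
The equality in \eqref{noise} completes the proof.
\end{proof}

\subsection{Stopping criterion}
The most stringent exit condition derived in \cite[\S4.3]{dlx} is $\rho<\sqrt k\eta$ for the largest Ritz value. Under this condition, the restriction on $\rho$ in Theorem~\ref{thm:main}(2) follows from the one on $g$.

\begin{corollary}\label{cor:exit}
Let $\mL$ be a closed operator and $z\notin\sigma(\mL)$. Consider a run of $k\ge2$ steps with error $\eta$ for $\mT(z)$. If the largest Ritz value $\mu$ has $\rho\le\sqrt k\eta$ and $g\ge10^7k^{3/5}\eta$, then
\[
\mu-\|\mR(z)\|^2\le\dist(\mu,\sigma(\mT(z)))\le302\sqrt k\,\eta\max\{1,56k\eta/g\}^{1/4}\le302\,k^{3/5}\eta .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(2) with $\nu=2$, and use $\max\sigma(\mT(z))=\|\mR(z)\|^2$ and $56k\eta/g\le k^{2/5}$.
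\end{proof}

This lower bound on the resolvent norm needs no compactness assumption. Like \eqref{old}, it does not assert that the spectral point nearest to $\mu$ is the largest one.

\section{Extremal examples}\label{sec:examples}
We call a run \emph{terminating} if $\beta_{k+1}=0$, so that all its residuals vanish. All spaces in this section are real and finite-dimensional.

\subsection{Spreading the errors}
We first show that one step with a large error can be traded for many steps with small errors. It will then suffice to control the sum of the squared errors.

\begin{lemma}\label{lem:spread}
Let $\tilde\mT\tilde\mU=\tilde\mU\tilde H+\tilde\mF$ be a terminating run of $n\ge1$ steps in which $\tilde H$ has zero diagonal. Suppose that $\sum_j\|\tilde f_j\|^2\le(k-n)\eta^2$. For all small $\varepsilon>0$, there is a terminating run of $k$ steps with error $\eta$ with the following properties. As $\varepsilon\to0$, its $n$ largest Ritz values tend to the eigenvalues of $\tilde H$, and the other $k-n$ tend to $-\infty$. The spectrum of its operator consists of $\sigma(\tilde\mT)$ and these $k-n$ Ritz values.
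\end{lemma}
\begin{proof}
Choose integers $L_j>\|\tilde f_j\|^2/\eta^2$ with sum $k$, and split $\{1,\dots,k\}$ into consecutive blocks $I_j$ of sizes $L_j$. Let $Y\in\mathbb R^{k\times n}$ have entries $Y_{ij}=L_j^{-1/2}$ for $i\in I_j$, and zeros elsewhere. Define the symmetric matrix $B$ by $x^TBx=-\sum(x_{i+1}-x_i)^2$, the sum being over neighbors within a block. Let $E$ be the symmetric matrix whose only nonzero entries, $\tilde\beta_{j+1}\sqrt{L_jL_{j+1}}$, join the last index of $I_j$ to the first of $I_{j+1}$. The columns of $Y$ form an orthonormal basis of $\ker B$, and $Y^TEY=\tilde H$.

The matrix $H=E+B/\varepsilon$ is tridiagonal with positive off-diagonal entries. By first-order perturbation theory for $B+\varepsilon E$ \cite[Chapter II]{kato}, $k-n$ eigenvalues of $H$ tend to $-\infty$. The invariant subspace of the others has an orthonormal basis
\[
Y_\varepsilon=Y+\varepsilon Z+O(\varepsilon^2),\qquad Z=-B^+EY,\qquad Y_\varepsilon^THY_\varepsilon=\tilde H+O(\varepsilon),
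\]
where $B^+$ is the pseudoinverse. For $i\in I_j$, row $i$ of $Z$ is supported in the columns $j\pm1$.

Let $P=I-Y_\varepsilon Y_\varepsilon^T$, and let $A$ be an $n\times n$ matrix supported on the first superdiagonal, to be chosen below. Set
\[
\mT=\tilde\mT\oplus H|_{\operatorname{ran}P},\qquad \mU x=\big(\tilde\mU(I+\varepsilon A)Y_\varepsilon^Tx,\ Px\big).
\]
Then $\mT\mU-\mU H=(\tilde\mF Y^T,0)+O(\varepsilon)$, and the columns of $\tilde\mF Y^T$ have norms $\|\tilde f_j\|/\sqrt{L_j}<\eta$.

It remains to arrange normalization and local orthogonality. Write $\tilde\mU^*\tilde\mU=I+\Gamma$, where $\Gamma$ vanishes on its three central diagonals. Then
\[
\mU^*\mU-I=Y\Gamma Y^T+\varepsilon(X+X^T)+O(\varepsilon^2),\qquad X=Y(I+\Gamma)AY^T+Z\Gamma Y^T .
\]
The matrix $Y\Gamma Y^T$ vanishes on its three central diagonals, and $X$ vanishes on each $I_j\times I_j$. The entry of $X+X^T$ joining the last index of $I_j$ to the first of $I_{j+1}$ is
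\[
(L_jL_{j+1})^{-1/2}\big(A_{j,j+1}+\Gamma_{j+1,j-1}A_{j-1,j}\big)
\]
plus a term independent of $A$, with the product absent for $j=1$. Choose $A_{12},A_{23},\dots$ in turn to make these entries zero. Then $\|u_i\|=1+O(\varepsilon^2)$ and $\langle u_i,u_{i+1}\rangle=O(\varepsilon^2)$. Orthonormalizing each vector against its predecessor changes $\mU$ by $O(\varepsilon^2)$. Since $\|\mT\|+\|H\|=O(1/\varepsilon)$, the errors change by $O(\varepsilon)$, and they stay below $\eta$ for small $\varepsilon$.
\end{proof}

\subsection{Two soliton matrices}
Our examples use the hyperbolic secant solution of McMillan's map \cite{mcm}. The first matrix is a tapered reflectionless Jacobi matrix \cite{tes}, and the second is a domain wall of Su--Schrieffer--Heeger type \cite{ssh}. We verify every property that we need. In this subsection, the constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:soliton}
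Let $n$ be even and larger than an absolute constant, let $\nu\in\{1,2\}$, and let $\gamma_0=n^{-1/(2\nu+1)}$. For each $\gamma\in[\gamma_0,1]$, there is a terminating run of $2n+1$ steps, with zero diagonal and $\sum_j\|f_j\|^2=O(1/n)$, that has a Ritz value satisfying
\[
g\ge\tfrac12\gamma^\nu,\qquad d\ge\tfrac12(n\gamma)^{-1/2}.
\]
For $\gamma=\gamma_0$, there is also such a run with $d\ge2$. If $\nu=2$, the Ritz value is the largest one in both runs.
\end{lemma}
\begin{proof}
For $j\in\mathbb Z$, put
\[
t_j=\frac{\sinh\gamma}{\cosh\gamma j},\qquad \vt_j=\arctan t_j,\qquad \lambda=2\cosh\gamma .
\]
The addition formulas for $\cosh$ give the first two of the identities
\begin{equation}\label{sech}
\frac1{t_{j-1}}+\frac1{t_{j+1}}=\frac\lambda{t_j},\qquad t_{j-1}t_{j+1}=\sin^2\vt_j,\qquad t_{j-1}+t_{j+1}=\lambda\sin\vt_j\cos\vt_j,
\end{equation}
and the third is their product. We also have $t_j=O(\gamma e^{-\gamma|j|})$ and $e^{-\gamma}\le t_{j+1}/t_j\le e^\gamma$. In particular, $\sum t_j^2=O(\gamma)$ and $\sum t_j^4=O(\gamma^3)$. The number $\delta=(n\gamma)^{-1/2}$ satisfies
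\begin{equation}\label{delta}
n^{-1/2}\le\delta\le1,\qquad \delta^2\sum_j\sin^2\vt_j=O(1/n).
\end{equation}

We number the steps from $-n$ to $n$ and write $b_j$ for the entry of $H$ joining $j$ and $j+1$. The taper
\[
\chi_j=\min\Big\{1,\ 2-\frac{|4j+2|}{2n+1}\Big\},\qquad -n-1\le j\le n,
\]
vanishes at the two ends, is positive in between, and satisfies $|\chi_j-\chi_{j-1}|\le2/n$. Call an index \emph{inner} if its modulus is at most $n/3$, and \emph{outer} otherwise. Within distance two of an inner index, $\chi_j=1$. Within distance two of an outer index, $e^{-\gamma|j|}=O(n^{-2})$, because $\gamma\ge n^{-1/3}$.

Let $J$ be the matrix that swaps the coordinates of $\mathbb R^2$. Put $\varphi_j=J^je_1$ and $\psi_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$. In each of these two sequences, consecutive vectors are orthonormal.

\emph{The case $\nu=2$.} Let $b_j^0=1/(\cos\vt_j\cos\vt_{j+1})$ and $b_j=\chi_jb_j^0$. Put $x_j=\sin\vt_j$ and $w_j=\cos\vt_j\tanh\gamma j$. By \eqref{sech} and the identity $\tanh\gamma(j-1)+\tanh\gamma(j+1)=2\cos^2\vt_j\tanh\gamma j$,
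\begin{equation}\label{solutions}
b^0_{j-1}x_{j-1}+b_j^0x_{j+1}=\lambda x_j,\qquad b^0_{j-1}w_{j-1}+b_j^0w_{j+1}=2w_j .
\end{equation}
Let $H'$ be $H$ with row and column $0$ deleted. Since $w_0=0$, the positive vector $(|w_j|)_{0<|j|\le n}$ satisfies $H'|w|\le2|w|$ entrywise. So the nonnegative matrix $H'$ has spectral radius at most $2$, and by interlacing, the second largest eigenvalue of $H$ is at most $2$.

The first identity in \eqref{solutions} and $\|x\|\ge x_0=\tanh\gamma$ give $\|(H-\lambda)x\|=O(1/n)\|x\|$. As $\lambda-2\ge\gamma^2\ge n^{-2/5}$, the largest eigenvalue is $\mu=\lambda+O(1/n)$, and $g\ge\mu-2\ge\gamma^2/2$.

Take $u_j=(\cos\vt_j\,\psi_j,\ \sin\vt_j\,\varphi_j)$ and $\mT_0=0\oplus\lambda J$. From $\psi_{j-1}+\psi_{j+1}=0$ and \eqref{solutions}, we get $\mT_0u_j=b^0_{j-1}u_{j-1}+b^0_ju_{j+1}$. The errors with respect to $H$ are therefore
\[
(1-\chi_j)\mT_0u_j+(\chi_j-\chi_{j-1})b^0_{j-1}u_{j-1}=O(1/n).
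\]
Passing to $\mT=0\oplus(\lambda+\delta)J$ adds errors of norm $\delta\sin\vt_j$. By \eqref{delta}, this run has $\sum\|f_j\|^2=O(1/n)$ and $d\ge\delta/2$.

For the second run, keep $H$ and take $\mT=0$ and $u_j=\psi_j$. Then $\|f_j\|=|b_j-b_{j-1}|=O(1/n+\gamma t_j^2)$. The squared errors sum to $O(1/n+\gamma^5)$, which is $O(1/n)$ for $\gamma=\gamma_0$. Here $d=\mu\ge2$.

\emph{The case $\nu=1$.} Let $j_e$ and $j_o$ be the even and the odd member of $\{j,j+1\}$. Put
\[
b_j^0=\frac{t_{j_o}}{\sin\vt_{j_e}},\qquad
b_j^\infty=\begin{cases}\lambda,&|j_e|>|j_o|,\\ 0,&|j_e|<|j_o|,\end{cases}\qquad
b_j=\chi_jb_j^0+(1-\chi_j)b_j^\infty .
\]
Since $n$ is even, $b_{-n-1}=b_n=0$. The other $b_j$ are positive and $O(1)$. Near an outer index, $b_j^0=e^{\pm\gamma}+O(1/n)$, with the plus sign exactly when $b_j^\infty=\lambda$. Thus, for outer $j$,
\begin{equation}\label{outer}
b_{j-1}+b_j=\lambda+O(1/n),\qquad |b_j-b_{j-1}|\ge2\sinh\gamma-O(1/n).
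\end{equation}

The matrix $H$ joins $n+1$ even indices to $n$ odd ones. Its eigenvalues are therefore $\mu=0$ and the two square roots of each eigenvalue of $H^2$ restricted to the odd indices. In row $j$ of this restriction, the left end of the Gershgorin interval is
\[
b_{j-1}^2+b_j^2-b_{j-2}b_{j-1}-b_jb_{j+1}.
\]
For inner $j$, \eqref{sech} shows that this equals $t_j/t_{j-2}+t_j/t_{j+2}-2=4\sinh^2\gamma$. For outer $j$, we have $b_{j-2}=b_j+O(1/n)$ and $b_{j+1}=b_{j-1}+O(1/n)$, so it is at least $4\sinh^2\gamma-O(1/n)$ by \eqref{outer}. Since $\gamma^2\ge n^{-2/3}$, we conclude that $g\ge\gamma$.

Take $\mT_0=\lambda J\oplus0$ on $\mathbb R^3$, and
\[
u_j=\big(\cos\vt_j\,\varphi_j,\ (-1)^{j/2}\sin\vt_j\big)\quad(j\text{ even}),\qquad u_j=(\varphi_j,0)\quad(j\text{ odd}).
\]
Then $\mT_0u_j=b^0_{j-1}u_{j-1}+b^0_ju_{j+1}$, by the first identity in \eqref{sech} for odd $j$ and by the third for even $j$. So the errors with respect to $H$ vanish for inner $j$. For outer $j$, they are $O(1/n)$ by \eqref{outer}, since $u_i=(\varphi_i,0)+O(1/n)$ for $|i-j|\le1$. Passing to $\mT=\lambda J\oplus\delta$ adds errors of norm at most $\delta\sin\vt_j$. By \eqref{delta}, this run has $\sum\|f_j\|^2=O(1/n)$ and $d=\delta$.

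For the second run, keep $H$ and take $\mT=\lambda J$ and $u_j=\varphi_j$. As $1-\cos\vt_j=O(t_j^2)$, comparison with the first two coordinates of the preceding run gives $\|f_j\|=O(1/n+t_j^2)$. The squared errors sum to $O(1/n+\gamma^3)$, which is $O(1/n)$ for $\gamma=\gamma_0$. Here $d=\lambda\ge2$.
\end{proof}

\subsection{Lower bounds}
The two lemmas combine to give a converse to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $\eta>0$, $\nu\in\{1,2\}$, and $g_0\ge k^{a_\nu}\eta$. Each of the conditions
\begin{enumerate}
\item[(1)] $g\ge ck^{a_\nu}\eta$ and $d\ge ck\eta$,
\item[(2)] $g\ge g_0$ and $d\ge c\sqrt k\,\eta\max\{1,k\eta/g_0\}^{1/(2\nu)}$
\end{enumerate}
is met by a Ritz value of some terminating run of $k$ steps with error $\eta$ for a positive definite matrix $\mT$. If $\nu=2$, this Ritz value is the largest one.
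\end{theorem}
\begin{proof}
Choose an even $n\ge k/5$ with $2n+1\le k/2$. Let $K/n$, with $K\ge1$ absolute, bound the sums of squared errors in Lemma~\ref{lem:soliton}. Multiply $\mT$ and $H$ in those runs by $b=c_1k\eta$, where $c_1=(10K)^{-1/2}$. The squared errors then sum to at most $k\eta^2/2$, so Lemma~\ref{lem:spread} applies. For small $\varepsilon$, it gives runs of $k$ steps with error $\eta$ in which $g$ and $d$ retain at least half of their values.

The second run of Lemma~\ref{lem:soliton} yields $d\ge b$ and $g\ge b\gamma_0^\nu/4\ge c_1k^{a_\nu}\eta/4$, since $\gamma_0^\nu=n^{a_\nu-1}$. This proves (1).

For (2), suppose first that $g_0\le b/4$, and take $\gamma=(4g_0/b)^{1/\nu}\le1$. Then $\gamma^\nu\ge4k^{a_\nu-1}\ge\gamma_0^\nu$. The first run of Lemma~\ref{lem:soliton} yields $g\ge g_0$ and
\[
d\ge\frac{b}{4\sqrt{n\gamma}}\ge\frac{c_1}{4}\sqrt k\,\eta\Big(\frac{c_1k\eta}{4g_0}\Big)^{1/(2\nu)} .
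\]
If $g_0>b/4$, the maximum in (2) is bounded by an absolute constant. In this case, apply Lemma~\ref{lem:spread} to the one-step run with $\tilde H=0$ and $\tilde\mT=\sqrt{k-1}\,\eta$ on $\mathbb R$. As $\varepsilon\to0$, the largest Ritz value has $g\to\infty$ and $d\to\sqrt{k-1}\,\eta$.

Finally, adding the same large multiple of the identity to $\mT$ and $H$ makes $\mT$ positive definite and leaves $\mF$, $g$, and $d$ unchanged.
\end{proof}

Taking $g_0$ to be a small constant multiple of $k\eta$ in (2) shows that, for large $k$, a gap of order $k\eta$ is needed for the conclusion of \eqref{old}. This remains so if $5/2$ is replaced by any other constant. The examples also belong to the setting of \cite{dlx}, since a positive definite matrix $\mT$ equals $\mT(z)$ for $\mL=z-\mT^{-1/2}$. They use worst-case errors $f_j$ and a large ratio $\|\mT\|/\eta$. We do not claim that a particular floating-point implementation produces these errors.

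\section{Extensions}\label{sec:ext}
Following \cite{dlx}, the model \eqref{run} treats the vector operations as exact. In floating-point arithmetic, consecutive Lanczos vectors are only nearly orthogonal \cite{pai76}. The upper bounds persist in this situation.

\begin{corollary}
Suppose that the last condition in \eqref{run} is weakened to $\beta_{j+1}|\langle u_j,u_{j+1}\rangle|\le\omega$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:exit} hold with $\eta+4\omega$ in place of $\eta$.
\end{corollary}
\begin{proof}
Local orthogonality was used only to show that the entries \eqref{diagonal} vanish. Now $|\Delta_{jj}|\le2\omega$, and \eqref{Delta} holds with $h_j(x)=\langle f_j,\mU x_{>j}\rangle-\Delta_{jj}x_j$. Since $|x_j|\le\|\mU x_{>j-1}\|+\|\mU x_{>j}\|$, the estimates \eqref{bilinear} hold with $\eta+4\omega$. So does the bound on $\|h_j(x)\|_*$ in the proof of Lemma~\ref{lem:free}. The proofs use no other estimate of $h$.
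\end{proof}

\section{Conclusion}\label{sec:closing}
In the error model \eqref{run}, the inequality of Paige and of Deng, Liu, and Xu needs a gap of order $k\eta$, rather than $k^{5/2}\eta$. For a Ritz value with zero residual and for large $k$, Theorems~\ref{thm:main} and~\ref{thm:sharp} also describe the worst case at smaller gaps, up to absolute constants. As the gap decreases from order $k\eta$ to order $k^{2/3}\eta$, the worst distance to the spectrum grows from order $\sqrt k\eta$ to order $k^{2/3}\eta$. A further decrease by a constant factor raises it to order $k\eta$, the most that Lemma~\ref{lem:free} permits. The largest Ritz value behaves in the same way with $k^{3/5}$ in place of $k^{2/3}$.

We have not determined the best constants, nor the worst case when the gap is below order $k\eta$ and the residual is comparable to or larger than the gap.

\end{document}
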